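# Karhunen–Loève expansions for the extremal dependence measure

Claude

*Autonomous unpublished manuscript*

**Abstract.** Principal component scores are uncorrelated, but their extremal dependence measure (EDM) need not vanish. We ask whether a regularly varying function has another expansion in which every pair of scores has EDM zero. Unless the tail index $\alpha$ equals 2, this is not a linear eigenvalue problem. For a nondegenerate angular measure, we prove that such an expansion exists in a Parseval frame. No further condition is needed if $\alpha\le2$. If $\alpha>2$, we assume that the tail scales of the projections are dominated by a trace class operator. For the Euclidean EDM, every such frame is an orthonormal basis if $2\le\alpha\le4$, and this implication fails for every other $\alpha$. For the maximum norm, the range is $\alpha\ge2$. In these ranges, and under a moment comparison condition, the first $2m$ terms reconstruct extreme shapes as well as the best $m$-dimensional subspace, up to a constant factor. We also construct sample versions and prove their consistency, letting first the sample size and then the dimension grow.

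*AMS subject classifications:* primary 62G32; secondary 62H25, 60G70.

*Keywords:* Extremal dependence measure, Functional scores, Parseval frame, Regular variation.

## 1. Introduction

We begin with the question and a summary of the answer, leaving precise definitions to Sections 2 and 3. A square integrable random function has an expansion $X=\sum_j\langle X,v_j\rangle v_j$ in its functional principal components (FPCs), and the scores $\langle X,v_j\rangle$ are uncorrelated. Kim and Kokoszka [9] observed that large values of these scores may nevertheless be strongly dependent, and they quantified this by the extremal dependence measure (EDM). We ask whether this dependence can be removed by changing the basis:

> Is there an expansion $X=\sum_j\langle X,e_j\rangle e_j$ in which the EDM of every two distinct scores is zero?

Suppose that $X$ is regularly varying with tail index $\alpha$ and has a nondegenerate angular measure. If $\alpha>2$, suppose also that the trace condition in Assumption 2 holds. Then the answer is yes, with $(e_j)$ a Parseval frame (Theorem 1). If the EDM is computed with the $\ell^q$ norm, this frame is forced to be an orthonormal basis exactly when $2\le\alpha\le2+q$ (Theorem 2). In that range, the basis satisfies a Weyl type inequality and, under a moment comparison condition, is nearly optimal for dimension reduction (Theorem 3). It can also be approximated from data without estimating $\alpha$ (Theorem 4).

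The EDM is due to Resnick [13] and Larsson and Resnick [11]. The work closest to ours concerns principal components of extremes. Cooley and Thibaud [5] and Drees and Sabourin [6] diagonalize the second moment matrix of the angular measure, and Clémençon et al. [3] extend this to Hilbert spaces; see Cooley et al. [4] for a review. The resulting scores are orthogonal given that the *whole observation* is large. The EDM conditions on a *pair of scores* being large, so each pair has its own conditioning event. The two notions of orthogonality agree if $\alpha=2$, and in that case these papers answer our question. For any other $\alpha$, their scores can have an EDM arbitrarily close to its largest absolute value (Example 1). The special role of $\alpha=2$ is also stressed by Broadhead and Cooley [2]. We know of no earlier diagonalization of the EDM for $\alpha\ne2$.

In finite dimension, we replace the spectral theorem by a topological theorem of Rattray [12]. The main work is the passage to infinite dimension. The finite-dimensional solutions are not nested and do not come from a variational principle. They can converge weakly to zero (Proposition 1), and a weak limit need not preserve orthogonality. We exclude the first possibility by a packing argument and the second by a kernel inequality.

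Section 2 expresses the EDM of two scores through the angular measure of $X$. Section 3 states the results and two questions that we leave open. Section 4 collects the lemmas, and Section 5 completes the proofs.

## 2. Functional regular variation and the EDM

Let $\mathbb H$ be a real separable Hilbert space, for example $L^2[0,1]$. It is infinite-dimensional, except in Example 1. Following Hult and Lindskog [8], we call $X$ regularly varying with tail index $\alpha>0$ if, for some regularly varying function $b(t)\to\infty$,

$$
t\Pr\left(\frac{X}{b(t)}\in\cdot\right)\xrightarrow{M_0}\nu,\qquad 
\nu(A)=\mathrm E\int_0^\infty I_{r\Theta\in A}\,\alpha r^{-\alpha-1}dr. \tag{1}
$$

Here $\Theta$ is a random unit vector, whose law $\Gamma$ is the angular measure. Convergence in $M_0$ means convergence of the integrals of all bounded continuous functions vanishing near the origin. Every $\Gamma$ can occur: take $X=Z\Theta$ with an independent Pareto variable $Z$ of index $\alpha$.

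For $u\in\mathbb H$, put $\xi_u=\langle X,u\rangle$, $\theta_u=\langle\Theta,u\rangle$ and

$$
\sigma(u)=\left(\mathrm E|\theta_u|^\alpha\right)^{1/\alpha},\qquad 
\mu(u)=\mathrm E\theta_u^2=\langle\Sigma u,u\rangle .
$$

The number $\sigma(u)$ is the tail scale of $\xi_u$, since $\Pr(|\xi_u|>r)/\Pr(\|X\|>r)\to\sigma(u)^\alpha$. The operator $\Sigma=\mathrm E[\Theta\otimes\Theta]$ has trace one, and we denote its eigenvalues by $\lambda_1\ge\lambda_2\ge\cdots$.

**Assumption 1.** Relation (1) holds, and $\sigma(u)>0$ for every $u\ne0$.

The second requirement can always be met by projecting $X$ on the closed linear span of the support of $\Gamma$. If this span is finite-dimensional, Theorem 1(i) below answers our question.

Fix $q\in[1,\infty]$ and let $|\cdot|_q$ be the $\ell^q$ norm in $\mathbb R^2$. For nonzero $u,v$, set $R(x)=|(\langle x,u\rangle,\langle x,v\rangle)|_q$. As in [9, 11], the EDM of $\xi_u$ and $\xi_v$ is

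$$
\mathrm D(u,v)=\lim_{r\to\infty}\mathrm E\left[\frac{\xi_u\xi_v}{R(X)^2}\,\Big|\,R(X)>r\right].
$$

Its vanishing means that the concordant and discordant quadrants balance each other. This is weaker than asymptotic independence, which a change of basis cannot achieve in general.

Define $\phi(0,0)=0$ and

$$
\phi(s,t)=st\,|(s,t)|_q^{\alpha-2},\qquad F(u,v)=\mathrm E\,\phi(\theta_u,\theta_v).
$$

The function $\phi$ is continuous, symmetric, odd in each variable and homogeneous of degree $\alpha$. Moreover,

$$
\phi(s,s)=2^\beta|s|^\alpha,\qquad \beta=(\alpha-2)/q,
$$

where $\beta=0$ if $q=\infty$.

**Lemma 1.** *Under Assumption 1, $\mathrm D(u,v)=F(u,v)/\mathrm E[R(\Theta)^\alpha]$ for all nonzero $u,v$.*

**Proof.** Let $w$ and $h$ be bounded and measurable, with $w$ vanishing near zero and $h$ homogeneous of degree zero. The substitution $y=rR(\Theta)$ in (1) gives

$$
\int w(R(x))h(x)\,\nu(dx)=\mathrm E\left[R(\Theta)^\alpha h(\Theta)\right]\int_0^\infty w(y)\,\alpha y^{-\alpha-1}dy. \tag{2}
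$$

In particular, $\nu(R=y)=0$ for all $y>0$. Apply (1) and (2) with $w=I_{(1,\infty)}$, first to $h=1$ and then to $h(x)=\langle x,u\rangle\langle x,v\rangle/R(x)^2$. □

Thus $\mathrm D$ and $F$ have the same zeros. If $\alpha=2$, then $F(u,v)=\langle\Sigma u,v\rangle$. Otherwise, the eigenvectors of $\Sigma$ can be far from solving our problem.

**Example 1.** Let $\mathbb H=\mathbb R^3$ and $q=2$. Take distinct $a_1,a_2>0$ with $a_1^2+a_2^2=1$, and a small $r>0$. Let $\Theta$ take the three values

$$
(a_1,a_2,0),\qquad (ra_1,-ra_2,\pm\sqrt{1-r^2})
$$

with probabilities proportional to $r^2$, $1/2$ and $1/2$. Then $\Sigma$ is diagonal with distinct entries. By Lemma 1, the EDM of the first two coordinates is

$$
a_1a_2\,\frac{r^2-r^\alpha}{r^2+r^\alpha}.
$$

For each $\alpha\ne2$, its absolute value can be made arbitrarily close to the maximum $1/2$.

The weight $R(\Theta)^\alpha$ in (2) is missing from Corollary 1 of [9]. In Example 1, the unweighted integral in that corollary equals $a_1a_2(r^2-1)/(r^2+1)$, so the weight cannot be omitted. Our $\mathrm D$ is the bivariate quantity in formula (13) of [9], which is the one estimated there.

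## 3. Expansions whose scores have zero EDM

**Definition 1.** A sequence of nonzero elements $e_j\in\mathbb H$ is an *EDM frame* if

$$
\sum_j\langle x,e_j\rangle^2=\|x\|^2\quad(x\in\mathbb H),\qquad \mathrm D(e_i,e_j)=0\quad(i\ne j). \tag{3}
$$

An *EDM basis* of a closed subspace is an orthonormal basis of it that satisfies the second condition in (3). A sequence is *ordered* if $\mu(e_1)\ge\mu(e_2)\ge\cdots$.

The first condition in (3) defines a Parseval frame. It implies that

$$
X=\sum_j\xi_{e_j}e_j,\qquad \|X\|^2=\sum_j\xi_{e_j}^2,\qquad \sum_j\mu(e_j)=1,
$$

where the first series converges in norm for every realization. In particular, every EDM frame can be ordered.

**Assumption 2.** With $p=\max(\alpha,2)$, there is a nonnegative self-adjoint trace class operator $S$ such that

$$
\left(\mathrm E|\theta_u|^p\right)^{2/p}\le\langle Su,u\rangle,\qquad u\in\mathbb H.
$$

We denote the eigenvalues of $S$ by $s_1\ge s_2\ge\cdots$. If $\alpha\le2$, Assumption 2 always holds, with $S=\Sigma$. If $\alpha>2$, each of the following conditions is sufficient.

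- The squared tail scale $\sigma(u)^2$ is at most a constant times $\mathrm{Var}\,\xi_u$. Then $S$ can be a multiple of the covariance operator of $X$.
- As in linear factor models, $\Gamma$ puts mass proportional to $\|f_l\|^\alpha$ on $\pm f_l/\|f_l\|$, where $\sum_l\|f_l\|^2<\infty$. Then $S$ can be a multiple of $\sum_l f_l\otimes f_l$, because the $\ell^2$ norm dominates the $\ell^\alpha$ norm.
- We have $\mathrm E(\sum_l\theta_{h_l}^2/t_l)^{\alpha/2}<\infty$ for an orthonormal basis $(h_l)$ and a summable sequence $t_l>0$. This suffices by the Cauchy–Schwarz inequality. In $L^2[0,1]$, it holds if a Sobolev norm of $\Theta$ of order greater than $1/2$ has a finite moment of order $\alpha$.

**Theorem 1.** *Let $\alpha>0$ and suppose that Assumption 1 holds.*

*(i) Every finite-dimensional subspace of $\mathbb H$ has an EDM basis.*

*(ii) If Assumption 2 holds, and in particular if $\alpha\le2$, then there is an EDM frame.*

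The proof uses only the properties of $\phi$ listed before Lemma 1. It therefore also applies to the kernel $\operatorname{sign}(st)|st|^{\alpha/2}$, which gives the signed version [2] of the dependence measure of Kiriliouk and Zhou [10].

Uncorrelated nondegenerate random variables are linearly independent. The next theorem shows that the corresponding property of the EDM depends on the tail index.

**Theorem 2.**

*(i) Let $2\le\alpha\le2+q$. Under Assumption 1, every EDM frame is an orthonormal basis. Hence, under Assumptions 1 and 2, $\mathbb H$ has an EDM basis.*

*(ii) If $0<\alpha<2$ or $\alpha>2+q$, then some $X$ satisfying Assumptions 1 and 2 has a linearly dependent EDM frame.*

For the Euclidean norm, the range in part (i) is $[2,4]$. For the maximum norm, it contains every tail index considered in [9].

EDM bases extend the FPCs. Suppose that $X=ZY$, where $Z$ is Pareto and $Y$ is an independent centered Gaussian function with an injective covariance operator. Then $F(u,v)$ is a positive multiple of $\mathrm E\phi(\langle Y,u\rangle,\langle Y,v\rangle)$. Comparing the bivariate normal density at $(s,t)$ and $(s,-t)$ shows that this expectation has the sign of the covariance. The EDM bases of $X$ are therefore exactly the FPC bases of $Y$.

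Definition 1 involves no optimization. Nevertheless, it forces good approximation of the extreme shapes $\Theta$. We use the reconstruction risk of [3, 6],

$$
\mathcal R(V)=\mathrm E\|\Theta-P_V\Theta\|^2,
$$

where $P_V$ is the orthogonal projection on $V$. Its minimum over all $m$-dimensional subspaces is $\sum_{l>m}\lambda_l$.

**Theorem 3.** *Let $2\le\alpha\le2+q$, suppose that Assumptions 1 and 2 hold, and let $(e_j)$ be any ordered EDM basis of $\mathbb H$.*

*(i) For every $N\geq1$,*

$$
\prod_{j\le N}\sigma(e_j)^2\le4^N\prod_{j\le N}s_j .
$$

*(ii) If $\sigma(u)^2\le\kappa\mu(u)$ for all $u$, then $\mu(e_N)\le44\kappa^2\lambda_{\lceil N/2\rceil}$ for every $N$. Moreover, for every $m$,*

$$
\mathcal R\left(\operatorname{span}\{e_1,\dots,e_{2m}\}\right)\le88\kappa^2\min_{\dim V=m}\mathcal R(V).
$$

Part (i) is modeled on Weyl's product inequality between eigenvalues and singular values. The condition in part (ii) implies Assumption 2, with $S=\kappa\Sigma$. For $\alpha\le4$, it follows from the kurtosis bound $\mathrm E\theta_u^4\le\kappa^2(\mathrm E\theta_u^2)^2$.

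We now turn to estimation.

**Assumption 3.** The functions $X_1,\dots,X_n$ are i.i.d. copies of $X$, and $k=k_n$ satisfies $k\to\infty$ and $k/n\to0$. There is an orthonormal basis $(v_j)$ of $\mathbb H$ such that, for each $d$, we have orthonormal estimators $\hat v_1,\dots,\hat v_d$ converging in probability to $v_1,\dots,v_d$, up to signs.

One may use a fixed basis, or the sample FPCs if $\alpha>2$ and the covariance operator has distinct positive eigenvalues. Let $V_d$ and $\widehat V_d$ be the spans of $v_1,\dots,v_d$ and $\hat v_1,\dots,\hat v_d$, respectively.

The estimator in [9, 11] is discontinuous in $(u,v)$, so we replace its threshold indicator by a continuous weight. Put $R_i=R(X_i)$, let $R_{(k)}$ be the $k$th largest of these values, and set

$$
W_i=\min\{(R_i-R_{(k)})_+,R_{(k)}\},\qquad 
\widehat F_n(u,v)=\sum_{i:R_i>0}W_i\,\frac{\langle X_i,u\rangle\langle X_i,v\rangle}{R_i^2}.
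$$

The sample EDM is $\widehat{\mathrm D}_n=\widehat F_n/\sum_iW_i$, with $0/0=0$. To order the basis, we use

$$
\hat\mu_n(u)=\frac1k\sum_{i:\|X_i\|>\|X\|_{(k+1)}}\frac{\langle X_i,u\rangle^2}{\|X_i\|^2},
$$

where $\|X\|_{(k+1)}$ is the $(k+1)$th largest norm in the sample.

**Theorem 4.** *For every sample, $\widehat V_d$ has an orthonormal basis $\hat e_1,\dots,\hat e_d$ such that $\widehat{\mathrm D}_n(\hat e_i,\hat e_j)=0$ for $i\ne j$. Choose any such basis measurably and arrange it by decreasing $\hat\mu_n$. Suppose that Assumptions 1 and 3 hold.*

*(i) For every $\alpha>0$ and fixed $d$, the distance from $(\hat e_1,\dots,\hat e_d)$ to the set of ordered EDM bases of $V_d$ tends to zero in probability.*

*(ii) Suppose also that $2\le\alpha\le2+q$ and that Assumption 2 holds. Let $\mathcal E$ be the set of ordered EDM bases of $\mathbb H$. For every $m$ and $\varepsilon>0$, there is $d_0$ such that, for each fixed $d\ge d_0$,*

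$$
\Pr\left(\inf_{(e_j)\in\mathcal E}\ \max_{j\le m}\|\hat e_j-e_j\|>\varepsilon\right)\to0,\qquad n\to\infty.
$$

Theorems 1(ii) and 4(ii) rest on the compactness of EDM bases of growing subspaces. The next result shows that this compactness can fail without Assumption 2. It exhibits a square integrable function that the EDM cannot distinguish from white noise on a sequence of refining grids. For $q=2$, it covers every $\alpha>2$ except $\alpha=4$.

**Proposition 1.** *Let $2<\alpha<2+q$ or $\alpha>4$. There are an integer $N\geq2$ and a random function $X$ in $L^2[0,1]$, satisfying Assumption 1, with the following property. For every $d$, the normalized indicators of the $N$-adic intervals of length $N^{-d}$ form an EDM basis of their span.*

These spans have a dense union, but the basis elements tend weakly to zero as $d\to\infty$.

We leave two questions open. We do not know whether an EDM frame always exists when $\alpha>2$ and Assumption 2 fails. We also do not know whether, for $\alpha\notin[2,2+q]$, at least one of the EDM frames must be orthonormal.

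## 4. Preliminary results

We start with the theorem of Rattray [12], in the form given in Theorem 1 of Blagojević and Karasev [1].

**Lemma 2.** *Let $f(u,v)$ be a continuous real function of two unit vectors in $\mathbb R^d$ that is symmetric and odd in each argument. Then there is an orthonormal basis $e_1,\dots,e_d$ with $f(e_i,e_j)=0$ for all $i\ne j$.*

The next lemma shows that an EDM basis cannot spread a fixed share of the angular second moment over many small scores. Its bound does not depend on the subspace.

**Lemma 3.** *Suppose that Assumptions 1 and 2 hold. For every $\varepsilon>0$, there is $m$ such that every ordered EDM basis of every finite-dimensional subspace satisfies $\sum_{j>m}\mu(e_j)\le\varepsilon$.*

**Proof.** Let $(h_l)$ be an orthonormal basis of eigenvectors of $S$, which is injective by Assumption 1. Choose positive numbers $w_l\uparrow\infty$ with $K=\sum_lw_ls_l<\infty$, and put

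$$
\|u\|_S^2=\sum_ls_l\langle u,h_l\rangle^2,\qquad 
\|u\|_*^2=\sum_lw_ls_l\langle u,h_l\rangle^2 .
$$

Fix $A>0$. The set $\{u:\|u\|_*^2\le A\}$ is totally bounded in the norm $\|\cdot\|_S$. Indeed, each coordinate is bounded on it, and the coordinates after the $L$th contribute at most $A/w_L$ to $\|u\|_S^2$. By Assumption 2, the closure $\mathcal K$ in $L^p(\Gamma)$ of

$$
\{\theta_u:\ \|u\|_*^2\le A,\ \mu(u)\ge1/4\}
$$

is therefore compact. Since $p\ge2$, it does not contain zero.

The functional $\Phi(f,g)=\int\phi(f,g)\,d\Gamma$ is continuous on $L^p(\Gamma)\times L^p(\Gamma)$. This follows from Vitali's theorem, because $|\phi(s,t)|\le(|s|+|t|)^\alpha$ and $\alpha\le p$. Also, $\Phi(f,f)>0$ for $f\ne0$. We can thus cover $\mathcal K$ by finitely many open sets $U_1,\dots,U_B$ such that $\Phi>0$ on each $U_i\times U_i$. The number $B$ depends on $A$, but not on the basis under consideration.

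Call an index $j$ regular if $\|e_j\|_*^2\le A\mu(e_j)$. Bessel's inequality gives $\sum_j\|e_j\|_*^2\le K$. Hence the indices that are not regular contribute at most $K/A$ to $\sum_j\mu(e_j)$.

Now fix an integer $l\ge0$, and consider the regular indices with $4^{-l-1}<\mu(e_j)\le4^{-l}$. For each of them, $2^l\theta_{e_j}\in\mathcal K$. For two distinct ones,

$$
\Phi(2^l\theta_{e_i},2^l\theta_{e_j})=2^{l\alpha}F(e_i,e_j)=0,
$$

so the two functions do not lie in a common set of the cover. There are thus at most $B$ such indices.

Finally, $\sum_j\mu(e_j)\le1$ and the ordering imply $\mu(e_j)\le1/j$. Therefore

$$
\sum_{j>4^L}\mu(e_j)\le\frac KA+B\sum_{l\ge L}4^{-l}.
$$

Choose first $A$ and then $L$ sufficiently large. □

The following inequality is the source of the range $2\le\alpha\le2+q$. Its proof uses the integral representation of fractional powers familiar from the work of Schoenberg [14]. Put $\psi(s)=\operatorname{sign}(s)|s|^{\alpha-1}$.

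**Lemma 4.** *Let $2\le\alpha\le2+q$ and suppose that Assumption 1 holds. Let $u_1,\dots,u_N$ be nonzero, with $F(u_i,u_j)=0$ for $i\ne j$. Then the matrix $M_{ij}=\mathrm E[\psi(\theta_{u_i})\theta_{u_j}]$ satisfies*

$$
c^\top Mc\ge\frac12\sum_{j\le N}c_j^2\,\sigma(u_j)^\alpha,\qquad c\in\mathbb R^N. \tag{4}
$$

**Proof.** We claim that the kernel

$$
L(s,t)=\psi(s)t+s\psi(t)-\phi(s,t)
$$

is positive semidefinite. It equals $st$ if $\alpha=2$, and it vanishes if $\alpha=2+q$. If $q=\infty$ and $\alpha>2$, it equals $st\min(|s|^{\alpha-2},|t|^{\alpha-2})$, a product of positive semidefinite kernels.

In the remaining case, $0<\beta<1$. There is then $c_\beta>0$ such that $a^\beta=c_\beta\int_0^\infty(1-\mathrm e^{-ay})y^{-1-\beta}dy$ for all $a\ge0$. Applying this to $|s|^q$, $|t|^q$ and their sum, we obtain

$$
L(s,t)=c_\beta\int_0^\infty s\left(1-\mathrm e^{-y|s|^q}\right)\,t\left(1-\mathrm e^{-y|t|^q}\right)y^{-1-\beta}dy .
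$$

This proves the claim. Taking expectations in $\sum_{i,j}c_ic_jL(\theta_{u_i},\theta_{u_j})\ge0$ gives

$$
2c^\top Mc\ge\sum_{i,j}c_ic_jF(u_i,u_j)=2^\beta\sum_jc_j^2\sigma(u_j)^\alpha .
$$

Since $\beta\ge0$, (4) follows. □

**Lemma 5.** *In the setting of Lemma 4, let $T$ be a bounded self-adjoint operator such that $\sigma(u)^2\le\langle Tu,u\rangle$ for all $u$. Then*

$$
\prod_{j\le N}\sigma(u_j)^2\le4^N\det\left[\langle Tu_i,u_j\rangle\right]_{i,j\le N}.
$$

**Proof.** Put $\sigma_j=\sigma(u_j)$. Write $M=M_s+M_a$, with $M_s$ symmetric and $M_a$ antisymmetric. By (4), $M_s\ge\frac12\operatorname{diag}(\sigma_j^\alpha)>0$. The nonzero eigenvalues of $M_s^{-1/2}M_aM_s^{-1/2}$ come in purely imaginary conjugate pairs. This yields the Ostrowski–Taussky inequality $\det M\ge\det M_s$, see Horn and Johnson [7], and hence

$$
\det M\ge2^{-N}\prod_j\sigma_j^\alpha. \tag{5}
$$

Let $G=[\langle Tu_i,u_j\rangle]$. By Hölder's inequality,

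$$
|(Mc)_i|\le\sigma_i^{\alpha-1}\,\sigma\Big(\sum_jc_ju_j\Big)\le\sigma_i^{\alpha-1}(c^\top Gc)^{1/2}.
$$

As $M$ is invertible, $G$ is positive definite. The same bound shows that the $i$th row of $MG^{-1/2}$ has length at most $\sigma_i^{\alpha-1}$. Hadamard's inequality gives $\det M\le(\det G)^{1/2}\prod_j\sigma_j^{\alpha-1}$. Combining this with (5) completes the proof. □

## 5. Proofs of the results of Section 3

The following proposition is the main step toward Theorem 1. It is used again for Theorem 4.

**Proposition 2.** *Suppose that Assumptions 1 and 2 hold. Let $V_d$ be increasing finite-dimensional subspaces with dense union. Let $(e_j^{(d)})_j$ be an ordered EDM basis of $V_d$, extended by zeros. Then, along a subsequence, $e_j^{(d)}\to e_j$ weakly for every $j$, and the nonzero $e_j$ form an ordered EDM frame.*

**Proof.** A diagonal argument gives the weak limits. Along the subsequence, $\theta_{e_j^{(d)}}\to\theta_{e_j}$ pointwise, and these variables are bounded by one in absolute value. Bounded convergence gives $F(e_i,e_j)=0$ for $i\ne j$, as well as $\mu(e_j^{(d)})\to\mu(e_j)$. In particular, the limit is ordered.

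We have $\sum_j\mu(e_j^{(d)})=\mathrm E\|P_{V_d}\Theta\|^2\to1$. By Lemma 3, the tails of these series are uniformly small, so $\sum_j\mu(e_j)=1$.

Fatou's lemma gives $\sum_j\langle x,e_j\rangle^2\le\|x\|^2$ for all $x$. Hence $A=I-\sum_je_j\otimes e_j$ is a bounded nonnegative self-adjoint operator, and

$$
\mathrm E\langle A\Theta,\Theta\rangle=1-\sum_j\mu(e_j)=0 .
$$

Thus $A\Theta=0$ almost surely. For every $x$, it follows that $\theta_{Ax}=\langle A\Theta,x\rangle=0$ almost surely, and Assumption 1 gives $Ax=0$. This is the first condition in (3). The second follows from Lemma 1. □

**Proof of Theorem 1.** The function $F$ is continuous, symmetric and odd in each argument. Part (i) therefore follows from Lemmas 1 and 2. Part (ii) follows from part (i) and Proposition 2. □

**Proof of Theorem 2.** (i) Let $(e_j)$ be an EDM frame. Fix $i$ and set $c_j=\langle e_i,e_j\rangle-\delta_{ij}$. By the Parseval property, $c\in\ell^2$ and $z_N=\sum_{j\le N}c_je_j\to0$ in norm.

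Since $\alpha\ge2$ and $\sum_j\theta_{e_j}^2=1$, we have $\sum_j\psi(\theta_{e_j})^2\le1$. Lemma 4 and the Cauchy–Schwarz inequality give

$$
\frac12\sum_{j\le N}c_j^2\sigma(e_j)^\alpha
\le\mathrm E\Big[\theta_{z_N}\sum_{j\le N}c_j\psi(\theta_{e_j})\Big]
\le\|z_N\|\,\|c\|_{\ell^2}\to0 .
$$

All $\sigma(e_j)$ are positive, so $c=0$. The frame is thus orthonormal, and it is complete by (3).

(ii) For $x\in\mathbb R^N$, put $Q(x)=\sum_{i\ne j}\phi(x_i,x_j)$. Take $N=g+h$, and let $x$ have $g$ coordinates equal to $1$ and $h$ coordinates equal to $-g/h$. Its coordinates sum to zero, and

$$
Q(x)=2^\beta g(g-1)+2^\beta h(h-1)(g/h)^\alpha-2g^2\,|(1,g/h)|_q^{\alpha-2}.
$$

If $\alpha<2$, take $g=1$. Then $Q(x)\to\infty$ as $h\to\infty$. If $\alpha>2+q$, then $Q(x)\to2^\beta g(g-1)-2g^2$ as $h\to\infty$, and this limit is positive for large $g$ because $\beta>1$. In both cases, we can fix $g$ and $h$ with $Q(x)>0$. On the other hand, $Q(y)<0$ for $y=(1,-1,0,\dots,0)$.

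Choose between $x/\|x\|$ and $y/\|y\|$ at random, with positive probabilities that make the mean of $Q$ zero. Permute the coordinates uniformly at random, and call the result $\eta$. By exchangeability, $\mathrm E\phi(\eta_i,\eta_j)=0$ for all $i\ne j$.

The support of $\eta$ spans $H_0=\{z\in\mathbb R^N:\sum_jz_j=0\}$. Let $a_j$ be the projection of the $j$th coordinate vector on $H_0$. Then $\langle z,a_j\rangle=z_j$ for $z\in H_0$. Thus the $a_j$ form a Parseval frame of $H_0$, and $\sum_ja_j=0$.

Identify $\mathbb H$ with the orthogonal sum of countably many copies of $H_0$. Let $\Theta$ be $\eta$ placed in the $l$th copy with probability $2^{-l}$, $l\ge1$, and let $X=Z\Theta$ with an independent Pareto variable $Z$. Assumption 1 holds. So does Assumption 2, because for $u=(u_l)$,

$$
\left(\mathrm E|\theta_u|^p\right)^{2/p}\le\Big(\sum_l2^{-l}\|u_l\|^p\Big)^{2/p}\le\sum_l2^{-2l/p}\|u_l\|^2 .
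$$

Scores from different copies are never simultaneously nonzero. The copies of $a_1,\dots,a_N$ therefore form an EDM frame, and it is linearly dependent. □

**Proof of Theorem 3.** (i) Apply Lemma 5 with $T=S$. By the min–max principle, the $j$th eigenvalue of $[\langle Se_i,e_l\rangle]_{i,l\le N}$ is at most $s_j$.

(ii) Write $\mu_j=\mu(e_j)$, and consider the matrix

$$
C=\left[\langle\Sigma e_i,e_j\rangle/\sqrt{\mu_i\mu_j}\,\right]_{i,j\le N}.
$$

Its eigenvalues $r_1\ge\dots\ge r_N\geq0$ sum to $N$. Since $\alpha\ge2$, we have $\mu_j\le\sigma(e_j)^2$, and in particular $\kappa\ge1$. Lemma 5 with $T=\kappa\Sigma$ gives $\det C\ge(4\kappa)^{-N}$.

Let $l=\lceil N/2\rceil$. The inequality $r\le\mathrm e^{r-1}$ shows that $r_1\cdots r_{l-1}\le\mathrm e^{N-l+1}$. Therefore

$$
(4\kappa)^{-N}\le\det C\le(\mathrm e\,r_l)^{N-l+1}.
$$

As $N-l+1\ge N/2$ and $16\mathrm e<44$, we get $r_l\ge1/(44\kappa^2)$.

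Let $c$ lie in the span of the first $l$ eigenvectors of $C$, and put $u=\sum_jc_je_j/\sqrt{\mu_j}$. Then

$$
\langle\Sigma u,u\rangle=c^\top Cc\ge r_l\|c\|^2\ge r_l\mu_N\|u\|^2 .
$$

These $u$ form an $l$-dimensional subspace, so $\lambda_l\ge r_l\mu_N$. This proves the first claim. The second follows by summing over $N>2m$, because each $l>m$ occurs twice as $\lceil N/2\rceil$. □

**Proof of Theorem 4.** Order statistics are continuous functions of their arguments, and the $i$th term of $\widehat F_n$ is bounded in absolute value by $W_i\le R_i$. Hence $\widehat F_n$ is continuous, also at pairs where some $R_i=0$. It is symmetric and odd in each argument, so Lemma 2 gives the required basis.

(i) Put $b_n=b(n/k)$ and $\nu_n=k^{-1}\sum_i\delta_{X_i/b_n}$. If $f$ is bounded, continuous and zero near the origin, then (1) gives $\mathrm E\nu_n(f)\to\nu(f)$ and $\mathrm{Var}\,\nu_n(f)=O(1/k)$. These integrals generate the $M_0$ topology, which is metrizable [8]. Thus $\nu_n\to\nu$ in probability.

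Every subsequence therefore has a further subsequence along which, almost surely, $\nu_n\to\nu$ and $\hat v_j\to v_j$ up to sign for $j\le d$. Fix such an outcome. The sequence $(\hat e_1,\dots,\hat e_d)$ is then relatively compact in norm, and its limit points are orthonormal bases of $V_d$. It suffices to show that each limit point is an ordered EDM basis.

For every $\delta>0$, the restrictions of $\nu_n$ to $\{\|x\|>\delta\}$ converge weakly to that of $\nu$. The extended continuous mapping theorem gives

$$
\nu_n(f_n)\to\nu(f) \tag{6}
$$

whenever the $f_n$ are uniformly bounded, vanish on a common ball around the origin, and satisfy $f_n(x_n)\to f(x)$ for all $x_n\to x$, for $\nu$-almost every $x$.

Let orthonormal pairs $(u_n,u_n')$ converge to $(u,u')$, and denote the corresponding radius functions by $R^{(n)}$ and $R$. By (2) and (6),

$$
\nu_n(R^{(n)}>y)\to y^{-\alpha}\,\mathrm E[R(\Theta)^\alpha],\qquad y>0 .
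$$

The limit is strictly decreasing in $y$. Hence the $k$th largest of the $R^{(n)}(X_i)/b_n$, denoted by $\tau_n$, converges to $\tau=(\mathrm E[R(\Theta)^\alpha])^{1/\alpha}>0$. Now apply (6) to

$$
f_n(x)=\min\{(R^{(n)}(x)-\tau_n)_+,\tau_n\}\,\frac{\langle x,u_n\rangle\langle x,u_n'\rangle}{R^{(n)}(x)^2}.
$$

Together with (2), this gives

$$
\frac{\widehat F_n(u_n,u_n')}{kb_n}\to F(u,u')\int_0^\infty\min\{(y-\tau)_+,\tau\}\,\alpha y^{-\alpha-1}dy .
$$

The integral is positive, so every limit point is an EDM basis.

The same argument, with $\|x\|$ in place of $R^{(n)}(x)$, shows that $\|X\|_{(k+1)}/b_n\to1$. Then (6) gives $\hat\mu_n(u_n)\to\mu(u)$, so every limit point is ordered.

(ii) Consider the weak limits $e_j$ in Proposition 2. By Theorem 2(i), the nonzero ones form an orthonormal basis of $\mathbb H$, so there are infinitely many of them. Since $\mu(e_j)$ is nonincreasing, no $e_j$ is zero. Thus $\|e_j\|=1$ for every $j$, and the weak convergence is convergence in norm.

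It follows that, for all large $d$, the first $m$ elements of every ordered EDM basis of $V_d$ are within $\varepsilon/2$ of those of some member of $\mathcal E$. Otherwise, Proposition 2 applied to a sequence of exceptions would give a contradiction. Part (i) completes the proof. □

**Proof of Proposition 1.** We first find $N$ and a nonzero $x\in\mathbb R^N$ with coordinate sum zero such that its uniformly random permutation $\eta$ satisfies

$$
\rho:=-\frac{\mathrm E\phi(\eta_1,\eta_2)}{\mathrm E\phi(\eta_1,\eta_1)}>0,\qquad 1+\frac1\rho<N^{\alpha/2-1}. \tag{7}
$$

If $\alpha>4$, take $N=2$ and $x=(1,-1)$, for which $\rho=1$.

If $2<\alpha<2+q$, let $Y,Y'$ be independent, each equal to $1$ with probability $1/(h+1)$ and to $-1/h$ otherwise. As the integer $h$ tends to infinity,

$$
(h+1)^2\,\mathrm E\phi(Y,Y')=2^\beta+2^\beta h^{2-\alpha}-2|(1,1/h)|_q^{\alpha-2}\to2^\beta-2<0 .
$$

Fix $h$ with $\rho_0=-\mathrm E\phi(Y,Y')/\mathrm E\phi(Y,Y)>0$. For a multiple $N$ of $h+1$, choose $x$ whose empirical distribution is the law of $Y$. Then $N^{-1}-(1-N^{-1})\rho=-\rho_0$, so $\rho\ge\rho_0$. Hence (7) holds for large $N$.

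Rescale $x$ so that $\sum_ix_i^2=N$, and put

$$
\gamma=\mathrm E\phi(\eta_1,\eta_1),\qquad w_l=\frac{(1+1/\rho)^l}{\rho\gamma},\quad l\ge0 .
$$

For an $N$-adic interval $I$, let $f_I$ equal $\eta_i$ on the $i$th of its $N$ equal parts and zero outside $I$. Then $\|f_I\|^2=|I|$. With $\mathbf 1$ denoting the constant function, define a measure on $L^2[0,1]$ by

$$
\Lambda=2^{-\beta}\delta_{\mathbf 1}+\sum_{l\ge0}w_l\sum_{|I|=N^{-l}}\mathrm{Law}(f_I).
$$

By (7),

$$
\int\|f\|^\alpha\Lambda(df)=2^{-\beta}+\sum_lw_lN^{l(1-\alpha/2)}<\infty .
$$

Let $\Gamma$ be the normalized image of $\|f\|^\alpha\Lambda(df)$ under $f\mapsto f/\|f\|$, and let $X=Z\Theta$ as before. The permutations of $x$ span all vectors with coordinate sum zero. Hence the atoms of $\Gamma$ span all $N$-adic step functions, and Assumption 1 holds. By homogeneity, $F(u,v)$ is a positive multiple of $\int\phi(\langle f,u\rangle,\langle f,v\rangle)\Lambda(df)$.

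Let $J\ne J'$ be $N$-adic intervals of equal length. Let $I_0$, of length $N^{-l}$, be the smallest $N$-adic interval containing both. We evaluate $\phi$ at the averages of $f$ over $J$ and $J'$, and integrate with respect to $\Lambda$.

The constant function contributes $1$. For $i<l$, the interval of length $N^{-i}$ containing $I_0$ contributes $\gamma w_i$. The interval $I_0$ contributes $-\rho\gamma w_l$. Every other interval is disjoint from $J$ or from $J'$, and contributes nothing. The total is

$$
1+\gamma\sum_{i<l}w_i-\rho\gamma w_l=(1+1/\rho)^l-(1+1/\rho)^l=0 .
$$

By homogeneity and Lemma 1, the normalized indicators of $J$ and $J'$ have EDM zero. □
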